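\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\dt}{\mathtt{DT}}
\newcommand{\cnf}{\texttt{CNF}}
\newcommand{\dnf}{\texttt{DNF}}
\newcommand{\poly}{\mathrm{poly}}

\title{On the Teaching Power of Sufficient Reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can someone who receives the sufficient reasons for some decisions of a classifier learn to predict its other decisions? Memorizing the reasons does not work, even for shallow decision trees. We prove that \emph{every} Boolean classifier on $n$ features can nevertheless be learned from sufficient reasons of size $k$ in time $2^{O(k)}\poly(n)$, under any distribution, without membership queries, and however the reasons are chosen. More precisely, if negative instances come with reasons of size $k$, and positive instances merely possess reasons of size $d$, the time is polynomial in $n$ and $\binom{k+d}{d}$. Our learner from random instances uses a nearly optimal number of examples, and a variant tolerates false explanations. A second learner makes polynomially many mistakes on adversarial instances. As a consequence, decision trees with $s$ leaves are learnable in polynomial time from sufficient reasons of size $O(\log s)$. We also show that reasons of size $\omega(\log s)$ can leave learning as hard as the junta problem with no explanations. Finally, we construct trees for which the minimal sufficient reasons, the relevant features and the explanatory heat map can all be simulated from the instance and its label.
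\end{abstract}

\section{Introduction}

An explanation concerns one decision, but it is usually requested by someone who wants to understand the decision maker. A standard test of such understanding is whether the explainee can predict what the model will do next \cite{DK17}. Formal explanations are guaranteed to be correct about the decision at hand. Much less is known about what they allow the explainee to predict.

The central formal explanation is the \emph{sufficient reason}: an irredundant set of characteristics of the instance that forces the decision \cite{DH20}. For decision trees, sufficient reasons improve on root-to-leaf paths, which may be highly redundant \cite{IIM20}. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{ABBKLM21} showed that one instance may have exponentially many sufficient reasons, even of minimal size, and observed that these reasons can be very dissimilar. They argued that a single reason is therefore not informative enough. They proposed to summarize the whole set by its shortest members, by its necessary and relevant features, and by the explanatory importance of each feature.

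This multiplicity is also what makes learning difficult. An explainee who is shown paths only has to store them, since a tree has few paths. An explainee who is shown sufficient reasons may receive a new one every time, and none of them need apply to the next instance.

In this paper, we determine how much such reasons teach. Suppose that each negative instance comes with a reason of size at most $k$, and that each positive instance has a reason of size at most $d$, which need not be disclosed. We prove that the classifier can be learned in time polynomial in $n$ and
$$\Lambda=\binom{k+d}{d}.$$
Nothing else is assumed about the classifier, which may be a tree, a forest or a neural network. The result holds for random instances from any distribution, and also for instances chosen by an adversary. In the first case, the number of examples is $\Lambda$ up to lower-order factors, and this cannot be improved.

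The difficulty is computational. The skew form of Bollob\'as's set-pair theorem \cite{Bol65,Fra82} already implies that $\Lambda$ mistakes suffice for a learner who solves a hitting set problem before each prediction. Branching solves this problem in time $k^{d}$, up to polynomial factors. For $k=d$, time $2^{o(k\log k)}$ is impossible under the Exponential Time Hypothesis \cite{LMS18}. With reasons of logarithmic size, that learner is thus superpolynomial, whereas ours are polynomial. To our knowledge, no polynomial-time learner was known in this setting.\footnote{Dasgupta, Dey, Roberts and Sabato \cite{DDRS18} learn decision trees from another kind of explanation. Their teacher answers according to one fixed decomposition of the classes into few components, such as the leaves of the tree. Our teacher is not tied to any representation.}

For decision trees with $s$ leaves, the classical distribution-free algorithm takes time $n^{O(\log s)}$ \cite{EH89}, and polynomial time is achievable with membership queries \cite{Bsh95}. Our results show that sufficient reasons of size $O(\log s)$ can replace these queries. We complement them with reductions showing that longer reasons may be of no help at all, and that the same holds for the summaries of \cite{ABBKLM21}. This gives a computational justification for preferring short explanations, and says how short they should be.

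Section \ref{prelim} gives the definitions. Random instances are treated in Section \ref{random} and arbitrary instances in Section \ref{online}. Section \ref{trees} contains the upper and lower bounds for decision trees, and Section \ref{conclusion} concludes. All proofs are collected at the end.

\section{Sufficient Reasons, Teachers and Learners}\label{prelim}

A \emph{classifier} is a function $f:\{0,1\}^n\to\{0,1\}$. An instance $\vec x$ is \emph{positive} if $f(\vec x)=1$ and \emph{negative} otherwise. We write $L_n$ for the set of the $2n$ literals over $x_1,\dots,x_n$. A \emph{term} is a consistent set of literals, read as a conjunction, and its \emph{size} is its cardinality. The term $t_{\vec x}$ consists of the literals true in $\vec x$, and a term $t$ \emph{covers} $\vec x$ if $t\subseteq t_{\vec x}$. An \emph{implicant} of $f$ is a term that covers only positive instances.

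We write $\overline t$ for the set of complements of the literals of $t$. Two terms $g$ and $t$ \emph{clash} if $g\cap\overline t\neq\emptyset$. Every implicant of $f$ clashes with every implicant of $\neg f$, since otherwise some instance would be covered by both.

The class of decision trees over $x_1,\dots,x_n$ is denoted $\dt_n$. The \emph{direct reason} for $\vec x$ given a tree is the term that describes the path followed by $\vec x$. We use the following notions from \cite{DH20,ABBKLM21}.

\begin{definition}[Sufficient Reasons and Their Summaries]
An \emph{abductive explanation} for $\vec x$ given $f$ is a term that covers $\vec x$ and covers only instances with label $f(\vec x)$. It is a \emph{sufficient reason} if no proper subset has this property, and a \emph{minimal sufficient reason} if its size is smallest possible. The \emph{explanatory importance} of a literal is the fraction of the sufficient reasons for $\vec x$ that contain it. The literal is \emph{relevant} if this fraction is positive and \emph{necessary} if it equals $1$.
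\end{definition}

\begin{definition}[Teacher]
Let $k,d\geq 1$. A \emph{$(k,d)$-teacher} for $f$ presents instances with their labels, subject to two conditions.
\begin{itemize}
\item Each negative instance comes with an abductive explanation of size at most $k$, which the teacher chooses freely.
\item Each positive instance has an abductive explanation of size at most $d$, which the teacher need not reveal.
\end{itemize}
\end{definition}

The roles of the two classes can be exchanged. In particular, any procedure that returns sufficient reasons of size at most $k$ is a $(k,k)$-teacher.

We consider two standard models, in which the learner knows $n$, $k$ and $d$ but never chooses an instance. In the \emph{PAC model} \cite{Val84}, instances are drawn independently from an unknown distribution. With probability $1-\delta$, the learner must output a hypothesis of error at most $\varepsilon$. In the \emph{online model} \cite{Lit88}, instances are arbitrary. The learner predicts each label before hearing from the teacher, and we count its mistakes. In both models, predictions are made without any explanation for the instance at hand. Polynomial factors in $1/\varepsilon$ and $\log(1/\delta)$ are left implicit in running times.

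\begin{example}\label{running}
Let $T_m$ be a decision tree over $z$, $a_1,\dots,a_m$ and $y_{i,j}$ $(1\leq i,j\leq m)$ that works as follows. It tests $z$, and then looks for the first $i$ with $a_i=1$. It sets $v=y_{i,1}\vee\dots\vee y_{i,m}$ if there is such an $i$, and $v=1$ otherwise. It returns $z\oplus v$. Its depth is $2m+1$.

Consider the $2m^m$ instances in which every $a_i$ is $0$ and each row $i$ has exactly one true variable $y_{i,j_i}$. A sufficient reason for such an instance consists of its literal on $z$ and, for each $i$, one of $\overline{a_i}$ and $y_{i,j_i}$. A teacher who always chooses $y_{i,j_i}$ gives a minimal sufficient reason that covers no other instance of the family. Memorization therefore needs $\Omega(m^m)$ examples, although $\Lambda=2^{O(m)}$.
\end{example}

Throughout the paper, we use
$$\Lambda=\binom{k+d}{d}\qquad\text{and}\qquad\Gamma=\frac{(k+d)^{k+d}}{k^kd^d}.$$
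We have $k+d\leq\Lambda\leq\Gamma\leq(k+d+1)\Lambda$. The last two inequalities hold because $\Lambda/\Gamma$ is the largest probability of a binomial distribution with $k+d$ trials and mean $d$.

\section{Learning from Random Instances}\label{random}

\paragraph{Many reasons have few minimal traces.}
For a family $\mathcal G$ of sets and a set $Y$, let $\mathcal G[Y]$ denote the family of inclusion-minimal members of $\{g\cap Y:g\in\mathcal G\}$. A subset of $L_n$ is \emph{$p$-random} if it contains each literal independently with probability $p$. Such a subset need not be consistent.

\begin{proposition}\label{prop:traces}
Let $\mathcal G$ be a family of subsets of $L_n$ of size at most $a$, and let $Y$ be $p$-random with $0<p<1$. The expected cardinality of $\mathcal G[Y]$ is at most $(1-p)^{-a}$.
\end{proposition}

The counting argument behind this bound is not new. It is a form of the one used by Lovett, Wu and Zhang \cite{LWZ21} to approximate decision lists under the uniform distribution, and by Park and Pham \cite{PP24}. It has a natural reading in terms of explanations. If $\mathcal G$ consists of the prime implicants of $f$, and $Y$ of the literals that are false in a negative instance, then $\mathcal G[Y]$ describes the contrastive explanations for that instance. For decision trees, these are always few \cite{ABBKLM21}. Proposition \ref{prop:traces} is an average-case analogue that needs no tree.

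\paragraph{Compressing a set of reasons.}
Each negative reason $t$ yields a clause $\overline t$ that all positive instances satisfy. Restricting these clauses to $Y$ gives a stronger \cnf\ formula, which is small by Proposition \ref{prop:traces}. This formula still accepts every positive instance that has a reason contained in $Y$. We therefore take a disjunction over independent choices of $Y$.\footnote{The shape of this hypothesis is inspired by Bshouty's monotone theory \cite{Bsh95}, where the components are kept small by means of membership queries.}

\begin{proposition}\label{prop:compress}
Let $P$ be a set of at most $m$ instances, where $m\geq1$, and let $\mathcal N$ be a set of terms of size at most $k$. Suppose that each $\vec x\in P$ is covered by some term of size at most $d$ that clashes with all members of $\mathcal N$. Given $P$ and $\mathcal N$, one can compute in expected time $\poly(n,m,|\mathcal N|,\Lambda)$ a disjunction $h$ of \cnf\ formulae such that:
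\begin{itemize}
\item $h$ is true on $P$, and false on every instance covered by a member of $\mathcal N$;
\item $h$ has at most $8\Gamma\ln(4m)$ disjuncts and at most $8\Gamma\ln(4m)$ clauses in total, each of size at most $k$.
\end{itemize}
\end{proposition}

\begin{example}
The negative instances of Example \ref{running} yield the $m^m$ clauses $\overline z\vee\overline{y_{1,j_1}}\vee\dots\vee\overline{y_{m,j_m}}$. If $Y$ contains $\overline z$ and misses at least one negative literal in each row, their only minimal trace is the unit clause $\overline z$.
\end{example}

The size of $h$ grows only logarithmically with the amount of data, so Occam's razor \cite{BEHW87} applies. Let $\Delta=\Lambda\,(k+d)^2\log_2(2n)$.

\begin{proposition}\label{prop:pac}
Every classifier can be PAC-learned from any $(k,d)$-teacher, under any distribution, in time $\poly(n,\Lambda)$ and with
$$O\Big(\frac{\Delta}{\varepsilon}\log\frac{\Delta}{\varepsilon\delta}\Big)$$
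examples.
\end{proposition}

For $k=d$, this is $4^k\poly(k,\log n)$ examples when $\varepsilon$ and $\delta$ are fixed. The base $4$, and more generally the factor $\Lambda$, are unavoidable even with unlimited computation.

\begin{proposition}\label{prop:lower}
Let $k,d\geq2$ and $n\geq k+d-2$. Every PAC learner for $(k,d)$-teachers needs $\Omega\big(\Lambda/((k+d)\varepsilon)\big)$ examples when $\varepsilon\leq1/8$ and $\delta\leq1/100$. Every online learner can be forced to make $\Lambda/(2(k+d))$ mistakes in expectation. Both bounds hold even if all the sufficient reasons for every presented instance are revealed.
\end{proposition}

\paragraph{Coping with false explanations.}
Explanations produced by people or by heuristics are sometimes wrong. Suppose now that examples are triples $(\vec x,b,t)$, made of an instance, a label and a term, drawn independently from an arbitrary distribution. Call a triple \emph{valid for $f$} if $b=f(\vec x)$ and $t$ is an abductive explanation for $\vec x$ given $f$, of size at most $d$ when $b=1$ and at most $k$ when $b=0$. The learner is not told which triples are valid.

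\begin{proposition}\label{prop:noise}
Suppose that, for some classifier $f$, a random triple is valid with probability at least $1-\eta$. From $O\big(\frac{\Delta}{\varepsilon^2}\log\frac{\Delta}{\varepsilon\delta}\big)$ triples, one can compute in time $\poly(n,\Lambda)$ a hypothesis $h$ that, with probability at least $1-\delta$, satisfies $\Pr[h(\vec x)\neq b]\leq\eta+\varepsilon$.
\end{proposition}

\section{Learning from Arbitrary Instances}\label{online}

The previous analysis requires the sets $Y$ to be independent of the reasons received. This fails when the teacher can react to the learner's predictions. We use a different algorithm for this case, and present it first for a target that has a small \dnf\ representation.

\paragraph{Predicting with signed combinations of reasons.}
The learner stores a set $B$ of negative reasons and a set $U$ of terms, called \emph{tests}. Both are initially empty. For $\sigma\in\mathbb R^B$ and a term $u$, let
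$$\sigma(u)=\sum_{t\in B:\,u\subseteq t}\sigma_t .$$

\begin{definition}[Virtual Reason]
A \emph{virtual reason} for $\vec x$ is a vector $\sigma\in\mathbb R^B$ such that $\sum_t\sigma_t=1$, $\sum_t\sigma_t^2\leq1$, and $\sigma(u)=0$ for every test $u\in U$ that does not cover $\vec x$.
\end{definition}

If some $t\in B$ covers $\vec x$, its indicator vector is a virtual reason. In general, the coefficients may be negative, and a virtual reason may exist although no stored reason covers $\vec x$. Its existence is decided in polynomial time by computing the minimum-norm solution of a linear system. The \emph{basic learner} follows three rules.
\begin{enumerate}
\item Predict $0$ if $\vec x$ has a virtual reason $\sigma$, and predict $1$ otherwise.
\item After wrongly predicting $1$, add the teacher's explanation to $B$.
\item After wrongly predicting $0$, add to $U$ every nonempty term $u$ of size at most $d$ such that $|\sigma(u)|\geq1/\Lambda$.
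\end{enumerate}

\begin{proposition}\label{prop:basic}
Let $\mathcal F$ be an unknown set of at most $S$ terms of size at most $d$, where $S\geq1$. Suppose that each instance declared positive is covered by a member of $\mathcal F$. Suppose also that each instance declared negative comes with a term of size at most $k$ that covers it and clashes with all members of $\mathcal F$. Then the basic learner makes at most $2(6S\Lambda^3)^4$ mistakes.
\end{proposition}

The bound on the norm of $\sigma$ is what makes this work. The number of stored reasons is nearly linear in the number of tests, while the number of tests grows only as the square root of the number of stored reasons. The two estimates together bound both quantities.\footnote{The prediction rule is a span program \cite{KW93} with a bound on the witness, in the spirit of the algebraic interpolation of Pudl\'ak and Sgall \cite{PS98}. The first estimate uses a determinant argument familiar from linear bandits (see e.g.\ \cite{RV13}).}

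\paragraph{Removing the assumption on the representation.}
An arbitrary classifier may need far more than $\poly(\Lambda)$ terms. We now apply Proposition \ref{prop:traces} to its \emph{positive} reasons, which the learner never sees. For a random set $Y$, a small \dnf\ formula separates the positive instances from all the negative reasons $t$ with $\overline t\subseteq Y$. This formula depends only on $f$ and $Y$, so the teacher cannot influence it. Running one basic learner for each of several sets $Y$ gives our most general result.

\begin{proposition}\label{prop:online}
There is a randomized online learner with the following property for every classifier $f$. With probability at least $1-\delta$ over its initial random choices, it makes at most $\poly(\Lambda,\log(n/\delta))$ mistakes against every $(k,d)$-teacher for $f$, even one who knows these choices. Each round takes time $\poly(n,\Lambda)$.
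\end{proposition}

This learner changes its hypothesis only after a mistake. Hence it identifies $f$ exactly from equivalence queries \cite{Ang88} whose counterexamples are supplied by a $(k,d)$-teacher.

\section{Teaching Decision Trees}\label{trees}

\paragraph{Short reasons are enough.}
In a tree of depth $d$, every instance has an abductive explanation of size at most $d$, namely its direct reason. The preceding results therefore apply.

\begin{proposition}\label{prop:trees}
Let $T\in\dt_n$ have $s$ leaves and depth $d\geq1$.
\begin{enumerate}
\item In both models, $T$ can be learned from arbitrary sufficient reasons of size at most $k$ in time $\poly\big(n,\binom{k+d}{d}\big)$. With minimal sufficient reasons, the time is $\poly(n,2^d)$.
\item In both models, and whatever its depth, $T$ can be learned in time $\poly(n,s)$ if every presented instance comes with a sufficient reason of size $O(\log s)$.
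\item Under the uniform distribution, and whatever its depth, $T$ can be PAC-learned from minimal sufficient reasons in time $\poly(n,s)$.
\end{enumerate}
\end{proposition}

\paragraph{Long reasons can teach nothing.}
Without explanations, trees of depth $d$ can be learned in time polynomial in $\binom{n+d}{d}$, by interpolating a polynomial of degree $d$. The first item above says that the size of the reasons takes the place of the number of features. The next result shows that reasons cannot be expected to do more.

\begin{proposition}\label{prop:depth}
For every $T\in\dt_n$ of depth $d\geq1$, there is a tree $T'$ of depth at most $d+\lceil\log_2n\rceil+2$, using $O(n)$ auxiliary variables, with the following property. For every $\vec x$, we have $T'(\vec x,\vec 0)=T(\vec x)$, and a sufficient reason of size $2n$ for $(\vec x,\vec 0)$ given $T'$ can be computed in polynomial time from $\vec x$ and the label $T(\vec x)$ alone.
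\end{proposition}

Thus, learning trees of depth $d+O(\log k)$ from sufficient reasons of size $k$ is at least as hard as learning trees of depth $d$ over $\lfloor k/2\rfloor$ variables with no explanations. When depth is unrestricted, minimal reasons and the summaries of \cite{ABBKLM21} can be made just as uninformative.

\begin{proposition}\label{prop:summaries}
For every $T\in\dt_n$ and every integer $N\geq0$, there is a tree $T'$ with $O(n(N+1)^2)$ additional nodes and auxiliary variables such that, for every $\vec x$, we have $T'(\vec x,\vec 0)=T(\vec x)$. Moreover, the following can be computed for $(\vec x,\vec 0)$ given $T'$, in time $\poly(n,N)$, from $\vec x$ and $T(\vec x)$ alone:
\begin{enumerate}
\item a description of all the minimal sufficient reasons, which have size $n(2N+3)$;
\item the set of relevant features, provided that $N\geq1$;
\item the explanatory importance of every literal, with additive error at most $n2^{1-N}$.
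\end{enumerate}
\end{proposition}

These reductions locate a threshold at $\log s$. Every function of $d$ among $n$ variables, called a \emph{$d$-junta}, has a tree of depth $d$. Take $n=\omega(d)$ with $n\leq2^d$. Proposition \ref{prop:depth}, or Proposition \ref{prop:summaries} with $N=0$, turns the complete tree of a junta into a tree with $s=2^{\Theta(d)}$ leaves, for which reasons of size $O(n)$ can be simulated. So a polynomial-time learner for any size bound $\omega(\log s)$, even for minimal reasons, would learn $d$-juntas over $\omega(d)$ variables in time $2^{O(d)}$ without explanations.

No such algorithm is known; see \cite{Val15} on learning juntas. For statistical query learners it is impossible. The $D=\binom nd$ parities of size $d$ are pairwise orthogonal under the uniform distribution, so such a learner needs $D^{\Omega(1)}$ queries or tolerance $D^{-\Omega(1)}$ \cite{BFJKMR94}, and here $D=s^{\omega(1)}$. For unrestricted learners, the lower bound for trees is conditional on the hardness of learning juntas.

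\section{Conclusion}\label{conclusion}

A single sufficient reason may represent the other reasons for the same instance poorly. Yet one short reason per instance, however it is chosen, is enough to reconstruct the classifier efficiently. The cost is governed by $\binom{k+d}{d}$ and does not depend on how many reasons exist or on how the classifier is represented. This is useful to the explainee, and it also means that publishing short formal explanations discloses the model to a passive observer. By contrast, summaries of all the sufficient reasons can be almost entirely predictable from the label.

Our hypotheses are not decision trees, and two questions remain open here. For deep trees in which both classes have only long reasons, we do not know whether the time $(2+k/\log s)^{O(\log s)}\poly(n)$ is achievable under every distribution. We also do not know whether necessary features alone suffice to learn decision trees in polynomial time under the uniform distribution.

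\begin{thebibliography}{99}
\bibitem{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.
\bibitem{ABBKLM21} G.~Audemard, S.~Bellart, L.~Bounia, F.~Koriche, J.-M.~Lagniez, and P.~Marquis. On the explanatory power of decision trees. arXiv:2108.05266, 2021.
\bibitem{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.
\bibitem{Bol65} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.
\bibitem{Bsh95} N.~Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Information and Computation}, 123, 1995.
\bibitem{DH20} A.~Darwiche and A.~Hirth. On the reasons behind decisions. In \emph{ECAI}, 2020.
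\bibitem{DDRS18} S.~Dasgupta, A.~Dey, N.~Roberts, and S.~Sabato. Learning from discriminative feature feedback. In \emph{NeurIPS}, 2018.
\bibitem{DK17} F.~Doshi-Velez and B.~Kim. Towards a rigorous science of interpretable machine learning. arXiv:1702.08608, 2017.
\bibitem{EH89} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82, 1989.
\bibitem{EHKV89} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{Fra82} P.~Frankl. An extremal problem for two families of sets. \emph{European Journal of Combinatorics}, 3, 1982.
\bibitem{IIM20} Y.~Izza, A.~Ignatiev, and J.~Marques-Silva. On explaining decision trees. arXiv:2010.11034, 2020.
\bibitem{KW93} M.~Karchmer and A.~Wigderson. On span programs. In \emph{Structure in Complexity Theory}, 1993.
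\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{LMS18} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Slightly superexponential parameterized problems. \emph{SIAM Journal on Computing}, 47, 2018.
\bibitem{LWZ21} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. \emph{Journal of the ACM}, 68, 2021.
\bibitem{PP24} J.~Park and H.~T.~Pham. A proof of the Kahn--Kalai conjecture. \emph{Journal of the AMS}, 37, 2024.
\bibitem{PS98} P.~Pudl\'ak and J.~Sgall. Algebraic models of computation and interpolation for algebraic proof systems. In \emph{Proof Complexity and Feasible Arithmetics}, 1998.
\bibitem{RV13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NIPS}, 2013.
\bibitem{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62, 2015.
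\bibitem{Val84} L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27, 1984.
\end{thebibliography}

\section*{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:traces}}
\begin{proof}
Order $\mathcal G$ arbitrarily. For a set $Z\subseteq L_n$ that is disjoint from some member of $\mathcal G$, let $g(Z)$ be the first such member. Let $\mu(Z)$ be the probability that a $p$-random set equals $Z$.

Consider a pair $(Y,\varphi)$ with $\varphi\in\mathcal G[Y]$, and put $Z=Y\setminus\varphi$. A member of $\mathcal G$ with trace $\varphi$ on $Y$ is disjoint from $Z$, so $g(Z)$ is defined. We have $g(Z)\cap Y\subseteq\varphi$, and the minimality of $\varphi$ forces equality. Hence $\varphi\subseteq g(Z)$.

The pair $(Z,\varphi)$ determines $Y$, and $\mu(Y)=\mu(Z)\big(\frac p{1-p}\big)^{|\varphi|}$. Summing over the sets $Z$ for which $g(Z)$ is defined, we get
$$\mathbb E\,|\mathcal G[Y]|\leq\sum_Z\mu(Z)\sum_{\varphi\subseteq g(Z)}\Big(\frac p{1-p}\Big)^{|\varphi|}\leq\Big(1+\frac p{1-p}\Big)^{a}=(1-p)^{-a}.$$
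\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:compress}}
\begin{proof}
Let $p=d/(k+d)$, so that $\Gamma=p^{-d}(1-p)^{-k}$. Let $R=\lceil p^{-d}\ln(4m)\rceil\leq2p^{-d}\ln(4m)$. Put $\mathcal G=\{\overline t:t\in\mathcal N\}$, draw independent $p$-random sets $Y_1,\dots,Y_R$, and define
$$h=\bigvee_{i=1}^R\ \bigwedge_{\varphi\in\mathcal G[Y_i]}\ \bigvee_{\ell\in\varphi}\ell .$$
An empty clause is false and an empty conjunction is true.

Suppose that $t\in\mathcal N$ covers $\vec x$. For each $i$, some $\varphi\in\mathcal G[Y_i]$ is contained in $\overline t$, and all its literals are false in $\vec x$. So $h(\vec x)=0$ for every draw.

Now let $\vec x\in P$, and let $g$ be a term of size at most $d$ that covers $\vec x$ and clashes with all members of $\mathcal N$. If $g\subseteq Y_i$, then $g$ meets every set $\overline t\cap Y_i$, so $\vec x$ satisfies the $i$th disjunct. The probability that no $Y_i$ contains $g$ is at most $(1-p^d)^R\leq1/(4m)$. Thus $h$ is true on $P$ with probability at least $3/4$.

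By Proposition \ref{prop:traces}, the expected number of clauses is at most $R(1-p)^{-k}\leq2\Gamma\ln(4m)$. By Markov's inequality, it exceeds $8\Gamma\ln(4m)$ with probability at most $1/4$. A draw therefore meets all the requirements with probability at least $1/2$. The requirements can be checked without knowing the terms $g$, so we repeat until they hold.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:pac}}
\begin{proof}
Draw $m$ examples. Let $P$ be the set of positive instances and $\mathcal N$ the set of explanations of the negative ones. Implicants of $f$ clash with implicants of $\neg f$, so Proposition \ref{prop:compress} applies. Within $O(\log(2/\delta))$ draws, it returns with probability at least $1-\delta/2$ a hypothesis consistent with the sample.

Let $\mathcal H$ be the class of formulae that satisfy the size bounds of Proposition \ref{prop:compress}. This class does not depend on the sample. With separators for clauses and disjuncts, each member is a string of at most $8\Gamma(k+2)\ln(4m)$ symbols over an alphabet of size $2n+2$. Hence
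\begin{equation}\label{eq:class}
\ln|\mathcal H|=O(\Delta\ln(4m)).
\end{equation}
The probability that some member of $\mathcal H$ with error greater than $\varepsilon$ is consistent with the sample is at most $|\mathcal H|e^{-\varepsilon m}$. This is at most $\delta/2$ when $m=\lceil C\frac\Delta\varepsilon\ln\frac\Delta{\varepsilon\delta}\rceil$ for a large enough constant $C$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:lower}}
\begin{proof}
We use only $k+d-2$ variables and ignore the others. Let $V$ be the set of instances with exactly $d-1$ ones, and thus $k-1$ zeros. Since $kd\geq k+d-1$,
$$|V|=\binom{k+d-2}{d-1}=\frac{kd}{(k+d)(k+d-1)}\,\Lambda\geq\frac{\Lambda}{k+d}.$$
Take any labelling of $V$. Extend it to a classifier $f$ by giving label $1$ to the instances with at least $d$ ones, and label $0$ to those with at least $k$ zeros. This classifier is monotone.

If $\vec x\in V$ is positive, its $d-1$ positive literals form an abductive explanation, and flipping any one of them changes the label. They therefore form its unique sufficient reason. In the same way, the unique sufficient reason for a negative $\vec x\in V$ consists of its $k-1$ negative literals. So a teacher who presents instances of $V$ is a $(k,d)$-teacher, and its explanations are determined by the instances and their labels.

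Learning $f$ on $V$ is thus the same problem as learning an arbitrary labelling of $V$ without explanations. This requires $\Omega((|V|-1)/\varepsilon)$ examples when $\varepsilon\leq1/8$ and $\delta\leq1/100$ \cite{EHKV89}, and here $|V|\geq2$. For the online bound, choose the labelling uniformly at random and present each instance once. Every prediction is then wrong with probability $1/2$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:noise}}
\begin{proof}
Draw $m$ triples. Discard those whose term is too long or does not cover the instance; all of these are invalid. On the remaining triples, build a bipartite graph that joins a triple labelled $1$ to a triple labelled $0$ when their terms do not clash. Two valid triples are never adjacent, so the remaining invalid triples form a vertex cover.

Compute a minimum vertex cover by bipartite matching, and discard it. The total number of discarded triples is at most the number of invalid ones. Among the triples that are kept, all terms with opposite labels clash. Proposition \ref{prop:compress} therefore gives some $h\in\mathcal H$ that agrees with all their labels, except with probability $\delta/2$ if we allow $O(\log(2/\delta))$ draws.

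By Hoeffding's inequality, the following two events hold together with probability at least $1-(|\mathcal H|+1)e^{-m\varepsilon^2/2}$. First, the fraction of invalid triples in the sample is at most $\eta+\varepsilon/2$. Second, the error of every member of $\mathcal H$ exceeds its empirical error by at most $\varepsilon/2$. In that case $h$ has error at most $\eta+\varepsilon$. By (\ref{eq:class}), the stated sample size makes this probability at least $1-\delta/2$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:basic}}

\smallskip\noindent
We begin with a lemma from linear algebra.

\begin{lemma}\label{lem:det}
Let $a_1,\dots,a_b\in\{0,1\}^D$ be nonzero vectors, with $b\geq1$. Suppose that no $a_j$ is a linear combination of its predecessors with a coefficient vector of Euclidean norm at most $1$. Then $b\leq D(1+\log_2b)$.
\end{lemma}

\begin{proof}
Call $a_j$ \emph{new} if it is outside the span of its predecessors, and \emph{old} otherwise. The $r\leq D$ new vectors form a basis of the span of the sequence.

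Suppose that an old vector $a_j$ is written as a combination of its predecessors and of later new vectors. The later new vectors must all have coefficient $0$, since otherwise the last one with a nonzero coefficient would lie in the span of its own predecessors. We may therefore move the new vectors to the front, and the hypothesis still holds for each old vector.

Keep $r$ coordinates on which the basis is linearly independent. This projection is injective on the span, so it preserves all linear relations. Let $M_j=\sum_{i\leq j}a_ia_i^{\mathsf T}$, in the new order and after projection. The matrix $M_r$ is positive definite with integer entries, so $\det M_r\geq1$. For $j>r$,
$$\det M_j=\big(1+a_j^{\mathsf T}M_{j-1}^{-1}a_j\big)\det M_{j-1}.$$
The number $a_j^{\mathsf T}M_{j-1}^{-1}a_j$ is the least squared norm of a coefficient vector expressing $a_j$ in terms of its predecessors, so it exceeds $1$. Thus $\det M_b\geq2^{b-r}$. The diagonal entries of $M_b$ are at most $b$, so Hadamard's inequality gives $\det M_b\leq b^r$. Hence $b\leq r(1+\log_2b)$.
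\end{proof}

\begin{proof}[Proof of the proposition]
The identity $\sum_i\binom ki\binom di=\Lambda$ has two consequences. A set of size at most $k$ has at most $\Lambda$ subsets of size at most $d$, and a set of size at most $d$ has at most $\Lambda$ subsets of size at most $k$.

Stop the learner after any number of rounds, and let $b$ be the number of applications of rule 2. If $b=0$, no virtual reason has ever existed, and no mistake has been made. We assume that $b\geq1$.

\emph{Rule 3 is applied at most $S\Lambda$ times.} For $\varphi\in\mathcal F$, let $\mathcal D_\varphi$ be the set of nonempty subsets of $\overline\varphi$ of size at most $k$. Then $|\mathcal D_\varphi|\leq\Lambda$. Suppose that the learner predicts $0$, using a virtual reason $\sigma$, on an instance $\vec x$ covered by $\varphi$. For each $t\in B$ the set $t\cap\overline\varphi$ is nonempty, so
$$\sum_{u\in\mathcal D_\varphi:\,u\subseteq t}(-1)^{|u|+1}=1 .$$
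Multiplying by $\sigma_t$ and summing over $t$ gives
$$\sum_{u\in\mathcal D_\varphi}(-1)^{|u|+1}\sigma(u)=1 .$$
Hence some $u\in\mathcal D_\varphi$ has $|\sigma(u)|\geq1/\Lambda$. This term does not cover $\vec x$, because its literals are false in $\vec x$. Since $\sigma$ is a virtual reason, $u$ was not in $U$. It has size at most $d$, so rule 3 adds it. Each application of rule 3 thus adds a new member of $\bigcup_\varphi\mathcal D_\varphi$, a set with at most $S\Lambda$ members.

\emph{There are few tests.} In any application of rule 3, the Cauchy--Schwarz inequality gives
$$\sum_{1\leq|u|\leq d}|\sigma(u)|\leq\Lambda\sum_{t\in B}|\sigma_t|\leq\Lambda\sqrt b .$$
So the rule adds at most $\Lambda^2\sqrt b$ tests. The final set $U$ therefore satisfies $|U|\leq S\Lambda^3\sqrt b$.

\emph{There are few stored reasons.} With each stored reason $t$, associate a vector $a_t\in\{0,1\}^{1+|U|}$, where $U$ is the final set of tests. Its first coordinate is $1$, and its coordinate $u$ is $1$ exactly when $u\subseteq t$.

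Suppose that $a_t=\sum_{t'}\sigma_{t'}a_{t'}$, where $t'$ ranges over the reasons stored before $t$ and $\sum_{t'}\sigma_{t'}^2\leq1$. Let $\vec x$ be the instance that caused $t$ to be stored. The first coordinate gives $\sum_{t'}\sigma_{t'}=1$. If a test $u$ does not cover $\vec x$, then $u\not\subseteq t$, and so $\sigma(u)=0$. Tests are never removed, so $\sigma$ was a virtual reason for $\vec x$ in that round. This is impossible, since the learner predicted $1$.

Lemma \ref{lem:det} now applies. Using $1+\log_2b\leq3b^{1/4}$, we obtain
$$b\leq(1+|U|)(1+\log_2b)\leq2S\Lambda^3\sqrt b\cdot3b^{1/4}.$$
Hence $b\leq(6S\Lambda^3)^4$, and the number of mistakes is at most $b+S\Lambda\leq2(6S\Lambda^3)^4$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:online}}
\begin{proof}
Let $p=k/(k+d)$, so that $\Gamma=p^{-k}(1-p)^{-d}$. Put
$$S=\lceil2\Gamma\rceil,\qquad M=2(6S\Lambda^3)^4,\qquad R=\Big\lceil2p^{-k}\ln\frac{(2n+1)^k}{\delta}\Big\rceil .$$
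The learner draws independent $p$-random sets $Y_1,\dots,Y_R$ and starts one copy of the basic learner for each. It predicts $0$ if some active copy predicts $0$, and predicts $1$ otherwise. It handles mistakes as follows.
\begin{itemize}
\item After wrongly predicting $0$, it reports the instance as positive to the active copies that predicted $0$.
\item After wrongly predicting $1$, it receives an explanation $t$. It reports the instance as negative, together with $t$, to each active copy $i$ such that $\overline t\subseteq Y_i$.
\end{itemize}
Every report is a mistake of the copy that receives it. A copy is deactivated as soon as it has received more than $M$ reports.

Let $\mathcal G$ be the set of all implicants of $f$ of size at most $d$. Call $i$ \emph{good} if $|\mathcal G[Y_i]|\leq S$. We claim that a good copy is never deactivated. Each positive instance presented is covered by some $g\in\mathcal G$, and hence by a member of $\mathcal G[Y_i]$ contained in $g\cap Y_i$. Each explanation $t$ reported to copy $i$ clashes with every $g\in\mathcal G$. Since $\overline t\subseteq Y_i$, it also clashes with every $g\cap Y_i$. Proposition \ref{prop:basic}, applied with $\mathcal F=\mathcal G[Y_i]$, proves the claim.

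By Proposition \ref{prop:traces} and Markov's inequality, an index fails to be good with probability at most $(1-p)^{-d}/(2\Gamma)=p^k/2$. For a fixed term $t$ of size at most $k$, an index $i$ is therefore good and satisfies $\overline t\subseteq Y_i$ with probability at least $p^k/2$. There are at most $(2n+1)^k$ such terms. By the choice of $R$, with probability at least $1-\delta$ each of them has such an index. This event depends only on $f$ and on the sets $Y_i$.

When this event holds, every mistake is reported to at least one active copy, whatever the teacher does. The number of mistakes is then at most $R(M+1)=\poly(\Lambda,\log(n/\delta))$.

Each copy stores at most $M+1$ reasons. Its tests are subsets of size at most $d$ of these reasons, so there are at most $(M+1)\Lambda$ of them, and rule 3 can enumerate the candidates. Each prediction requires the minimum-norm solution of a linear system of this size with $0/1$ coefficients, which can be computed exactly in polynomial time.
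\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:trees}}
\begin{proof}
Direct reasons have size at most $d$, so the teacher in item 1 is a $(k,d)$-teacher. A minimal sufficient reason is no longer than the direct reason, so with minimal reasons we may take $k=d$, and then $\Lambda\leq4^d$. The teacher in item 2 is a $(k,k)$-teacher with $\Lambda\leq4^k=\poly(s)$. Both items follow from Propositions \ref{prop:pac} and \ref{prop:online}.

For item 3, let $k=\lceil\log_2(2s/\varepsilon)\rceil$. A uniform instance has a direct reason of size greater than $k$ with probability at most $s2^{-k}\leq\varepsilon/2$. The same bound holds for its minimal sufficient reasons. Apply Proposition \ref{prop:noise} with both size bounds equal to $k$, with $\eta=\varepsilon/2$, and with accuracy $\varepsilon/2$. Here $\Lambda\leq4^k=O(s^2/\varepsilon^2)$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:depth}}
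\begin{proof}
Introduce $\lceil\log_2(2n)\rceil$ address variables, and fix a map from their assignments onto $L_n$. Introduce also a flag $e_\ell$ for each $\ell\in L_n$. The tree $T'$ reads the address, which selects a literal $\ell$, and then tests $e_\ell$. If $e_\ell=1$, it returns the value of $\ell$. Otherwise it runs $T$. The depth bound and the equality $T'(\vec x,\vec 0)=T(\vec x)$ are immediate.

Let $b=T(\vec x)$, write $\ell(\vec x)$ for the value of $\ell$ in $\vec x$, and let
$$t=t_{\vec x}\cup\{\overline{e_\ell}:\ell(\vec x)\neq b\}.$$
This term has size $2n$, covers $(\vec x,\vec 0)$, and depends only on $\vec x$ and $b$.

Take any instance covered by $t$, and let $\ell$ be the literal it selects. If $e_\ell=0$, the output is $T(\vec x)=b$. If $e_\ell=1$, then $\overline{e_\ell}\notin t$, so the output is $\ell(\vec x)=b$. Thus $t$ is an abductive explanation.

No literal of $t$ can be dropped. If $\overline{e_\ell}$ is dropped, select $\ell$ and set $e_\ell=1$. If the literal on $x_i$ is dropped, select the literal $\ell$ on $x_i$ with $\ell(\vec x)=b$, set $e_\ell=1$, and flip $x_i$. In both cases the output is $1-b$.
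\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:summaries}}
\begin{proof}
For each $\ell\in L_n$, introduce $N+2$ flags and $N$ pairs of variables $(v_{\ell,j},w_{\ell,j})$. The tree $T'$ tests all the flags in a fixed order. If they are all $0$, it runs $T$. Otherwise, let $\ell$ be the literal that owns the first flag set to $1$. The tree then looks for the first $j$ with $v_{\ell,j}=1$. If there is one and $w_{\ell,j}=1$, it returns the value of $\overline\ell$. In all other cases it returns the value of $\ell$. There are $2n(N+2)$ flags, and each contributes $O(N+1)$ nodes.

Fix $\vec x$, let $b=T(\vec x)=T'(\vec x,\vec 0)$, and let $\ell_i$ be the literal on $x_i$ with $\ell_i(\vec x)=b$. We say that a term \emph{fixes} a variable if it contains a literal on it. A term $t$ covering $(\vec x,\vec 0)$ is an abductive explanation if and only if the following three conditions hold.
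\begin{enumerate}
\item[(a)] For each $i$, $t$ fixes all the flags of $\overline{\ell_i}$.
\item[(b)] For each $i$, either $t$ fixes all the flags of $\ell_i$, or it fixes $x_i$ and at least one variable in each pair of $\ell_i$.
\item[(c)] The term $t\cap t_{\vec x}$ is an abductive explanation for $\vec x$ given $T$.
\end{enumerate}
Indeed, if (a) fails, setting a free flag of $\overline{\ell_i}$ to $1$ changes the output. If (b) fails, we set a free flag of $\ell_i$ to $1$, and either flip $x_i$ or set a free pair to $(1,1)$. If (c) fails, we change only the original variables. Conversely, suppose that all three conditions hold, and take an instance covered by $t$. If all its flags are $0$, the output is $b$ by (c). Otherwise, by (a), its first nonzero flag belongs to some $\ell_i$, and the output is $b$ by (b).

Call \emph{block $i$} the variable $x_i$ together with the flags and pairs of $\ell_i$. By the characterization, a sufficient reason fixes all the flags and no pair variable of each $\overline{\ell_i}$. On block $i$ it takes one of two forms:
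\begin{itemize}
\item a \emph{short} form, which fixes $x_i$ and exactly one variable in each pair, and has $N+1$ literals;
\item a \emph{long} form, which fixes the $N+2$ flags and possibly $x_i$.
\end{itemize}
Each block has $2^N$ short forms and two long forms.

Every choice of short forms for all the blocks, together with the flags required by (a), satisfies the three conditions, since the resulting term contains $t_{\vec x}$. Long forms have more literals than short ones. These $2^{nN}$ terms are therefore exactly the minimal sufficient reasons, and their size is $n(N+2)+n(N+1)$. This proves item 1.

Let $N\geq1$. The term that fixes all the original variables and all the flags is an abductive explanation. By (a) and (b), any sufficient reason contained in it still fixes all the flags. So the relevant features are the literals of $(\vec x,\vec 0)$ on the original variables, on the flags, and on the pairs of $\ell_1,\dots,\ell_n$. This proves item 2.

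Finally, there are at most $(2^N+2)^n$ sufficient reasons. The minimal ones thus form a fraction at least $(1+2^{1-N})^{-n}\geq1-n2^{1-N}$ of them. The explanatory importance of any literal is consequently within $n2^{1-N}$ of its frequency among the minimal sufficient reasons. This frequency is $0$, $1/2$ or $1$, and by item 1 it is determined by $\vec x$ and $b$. This proves item 3.
\end{proof}

\end{document}
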